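# Risk-Seeking Evolutionary Learning as Discounted Planning: Long-Run Play and Fast Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large populations of myopic agents who evaluate payoffs by the entropic risk measure with parameter $\beta>0$ and revise by logit choice with noise level $\eta$. We show that the product $\delta=\beta\eta$ acts as a *discount factor*. Fix $\delta\in(0,1)$ and let $\eta$ be small. In every generic symmetric two-player game, long-run play is then determined by a single planner who makes both players' moves in turn and maximizes the $\delta$-discounted sum of the movers' payoffs. Her dynamic program gives the share of every action, from every initial state, up to a constant factor. In common-interest games with one or two populations, it also decides whether the efficient equilibrium is reached in a time independent of the population size or can take exponentially long. In coordination games, a critical value $\delta^*<1$ separates the two cases. Above $\delta^*$, we bound the selection time uniformly over all directed networks whose degrees exceed a constant. The bound holds for arbitrarily small noise and does not require risk dominance. Below $\delta^*$, no such bound exists.

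**Keywords:** Risk Sensitivity, Evolutionary Dynamics, Dynamic Programming, Equilibrium Selection, Speed of Convergence

## 1 Introduction

Noisy learning by risk-neutral agents typically selects the risk-dominant equilibrium of a $2\times2$ coordination game, even when that equilibrium is inefficient [1–3]. Risk attitudes can change this prediction [4, 5], and risk-seeking objectives improve coordination in multi-agent reinforcement learning [6]. Mohammadi, Gao and Zhang [7] recently proposed the entropic risk parameter as an instrument for steering selection. They showed that sufficiently risk-seeking agents make the payoff-dominant equilibrium stochastically stable, under logit choice with two actions and under best response with mutations with any number of actions. Heterogeneous populations are treated in [8].

Stochastic stability gives no bound on the waiting time. For fixed $\beta$ and small noise, every strict equilibrium traps a large population for an exponentially long time, so the selected outcome may never be observed. This leads to the question we address: *where does a risk-seeking population actually go, and when does it reach the efficient equilibrium quickly?*

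Earlier work obtains fast convergence from other sources. Local interaction helps on some networks but not on others [9, 10]. Small samples [11, 12] and aggregate shocks [13] also help. Closest to our results are those of Kreindler and Young [14, 15], who showed that a superior action spreads in bounded time if its advantage and the noise are large enough. Arieli et al. [16] extended the network bounds to directed networks and several innovations. In a fixed game, no risk-neutral logit bound of this kind survives as $\eta\to0$, because of the trapping just described. Separately, Mazumdar et al. [17] showed that a payoff-independent condition on risk *aversion* and noise makes equilibria tractable to compute.

We find that risk seeking and noise together play the role of foresight. A rare action with a high upside attracts a disproportionate share of the agents' mistakes, and those mistakes make further actions attractive. The resulting chain is governed by a Bellman equation with discount factor $\beta\eta$. More precisely, Theorem 4 expresses long-run play in every generic symmetric game through this equation, with no potential, supermodularity or dominance assumption. Theorems 5 and 6 deduce the exact boundary between bounded and exponential selection times.

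Furthermore, Theorem 7 extends this boundary to asymmetric games. Theorem 8 shows that the critical value of a coordination game governs all networks with degrees above a constant, even when risk attitudes are heterogeneous. In the $n$-player minimum-effort game with effort cost $\chi$, the boundary is $\beta\eta=(n-1)\chi$.

Several ideas come from elsewhere. Our change of variables has the form of potential-based reward shaping [18]. The network proof adapts the duality method for particle systems [19], and the passage to finite populations is standard [20]. Patience is known to produce efficiency when forward-looking players move alternately in pure coordination games [21], whereas here no agent looks ahead.

## 2 Preliminaries

A symmetric two-player game has actions $S=\{1,\dots,k\}$, $k\ge2$, and payoff $a_{ij}$ for playing $i$ against $j$. Let $\Delta$ be the simplex of distributions on $S$, with vertices $e_j$. Distances are measured in the maximum norm.

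**Definition 1 (Coordination and common interest).** The game is a *coordination game* if $a_{jj}>a_{ij}$ for all $i\ne j$. It is a *common-interest game* if one diagonal entry, labeled $a_{11}$, strictly exceeds all other entries.

A coordination game has common interest exactly when it has a payoff-dominant equilibrium.

**Definition 2 (Planner).** Fix $\delta\in(0,1)$. Starting from $j_0$, the *planner* chooses $j_1,j_2,\dots$ to maximize $\sum_{t\ge1}\delta^{t-1}a_{j_tj_{t-1}}$. Her value $W$ and her *regret* $g_{ij}$ for the move $j\to i$ are given by
$$W_j=\max_i\{a_{ij}+\delta W_i\},\qquad g_{ij}:=W_j-a_{ij}-\delta W_i\ge0. \tag{1}$$
A move is *optimal* if its regret is zero. An *optimal cycle* is a simple cycle of optimal moves, possibly a loop. A nonempty set $B\subseteq S$ is *closed* if no optimal move leaves it.

Every closed set contains an optimal cycle.

**Definition 3 (Reservation prize).** For a closed set $B$, let
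$$h_B(i):=\min\sum_{t=1}^n\delta^{t-1-n}g_{j_tj_{t-1}},\qquad H_B(i):=W_i+h_B(i).$$
The minimum is over all paths $j_0,\dots,j_n=i$, $n\ge0$, with $j_0$ on an optimal cycle in $B$.

Deleting a closed subwalk cannot increase the sum, so paths with $n<k$ suffice. Telescoping (1) gives
$$H_B(i)=\min\ \delta^{-n}\Big(W_{j_0}-\sum_{t=1}^n\delta^{t-1}a_{j_tj_{t-1}}\Big). \tag{2}$$
Thus $H_B(i)$ is the smallest terminal prize at $i$ for which the planner would give up her cycle and travel to $i$.

**Definition 4 (Generic games).** The game is *generic at $\delta$* if each action has exactly one optimal move and $W_1,\dots,W_k$ are distinct.

For fixed $\delta$, the nongeneric games lie in finitely many hyperplanes. Indeed, an optimal policy $\sigma$ with transition matrix $P_\sigma$ has $W=(I-\delta P_\sigma)^{-1}(a_{\sigma(j)j})_j$. Each $W_j-W_{j'}$, $j\ne j'$, is therefore a nonzero linear form in the payoffs. So is each $g_{ij}$ with $i\ne\sigma(j)$, in which $a_{ij}$ has coefficient $-1$.

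## 3 Risk-Sensitive Evolutionary Dynamics & Discounted Planning

### 3.1 Risk-Sensitive Evolutionary Dynamics

As in [7], an agent facing the distribution $x\in\Delta$ evaluates her actions by the entropic risk measure and makes a logit choice:
$$F_{\beta,i}(x)=\frac1\beta\log\sum_jx_je^{\beta a_{ij}},\qquad \ell_i(x)=\frac{e^{F_{\beta,i}(x)/\eta}}{\sum_le^{F_{\beta,l}(x)/\eta}}.$$
Our proofs tolerate bounded distortions of this rule, which we use in Section 6.3.

**Assumption 1.** The choice rule $p:\Delta\to\Delta$ is Lipschitz and satisfies $M^{-1}\ell_i\le p_i\le M\ell_i$ for all $i$. The constant $M\ge1$ does not depend on $\eta$.

There are $N$ agents, and $X^N(t)\in\Delta$ is their action distribution. Each agent has an independent rate-one Poisson clock. When it rings, she draws a new action from $p(X^N(t))$. One unit of time thus corresponds to one revision per agent on average. The *mean dynamics* are
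$$\dot x=p(x)-x, \tag{3}$$
with semiflow $\varphi_t$. In Sections 3 and 4 we fix $\delta\in(0,1)$ and set
$$\beta=\delta/\eta,\qquad\gamma=1/\delta>1.$$

### 3.2 A Unified Framework for Long-Run Analysis

Weight each action by its value to the planner:
$$y_j(x):=\frac{x_je^{\beta W_j}}{Z(x)},\qquad Z(x):=\sum_jx_je^{\beta W_j}.$$
Since $e^{F_{\beta,i}/\eta}=(\sum_jx_je^{\beta a_{ij}})^\gamma$, equation (1) gives the identity on which the paper rests:
$$y_i(\ell(x))\ \propto\ \Big(\sum_jx_je^{\beta(a_{ij}+\delta W_i)}\Big)^{\gamma}\ \propto\ \Big(\sum_je^{-\beta g_{ij}}\,y_j(x)\Big)^{\gamma}. \tag{4}$$
As $\eta\to0$, the matrix $(e^{-\beta g_{ij}})$ tends to the adjacency matrix of the optimal moves. In the coordinates $y$, revision therefore transports mass along the planner's policy.

Put $D:=M^2k^{2\gamma}$ and $L:=D^{1/(\gamma-1)}$, so that $LD=L^\gamma$ and $L\ge k^2$. The next three lemmas are proved in Appendix A.

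**Lemma 1.** *Let $m_i(x):=\max_je^{-\beta g_{ij}}y_j(x)$. Then $D^{-1}m_i(x)^\gamma\le y_i(p(x))\le D\,m_i(x)^\gamma$.*

For a closed set $B$, define
$$U_B:=\Big\{x\in\Delta:\ y_i(x)\le\tfrac1{2L}\ \text{ for all }i\notin B\Big\},\qquad\Omega_B:=\bigcap_{t\ge0}\varphi_t(U_B).$$
Define $U_B^\circ$ in the same way as $U_B$, with strict inequalities.

**Lemma 2.** *Let $B$ be closed, and let $\eta$ be so small that $e^{-\beta g_{ij}}\le1/(2L)$ whenever $g_{ij}>0$.*

*(I) We have $\varphi_t(U_B)\subseteq U_B^\circ$ for $t>0$. The set $\Omega_B$ is nonempty and compact, attracts $U_B$ uniformly, and is a union of trajectories defined for all $t\in\mathbb R$.*

*(II) On $\Omega_B$, each $y_i$ lies between the minimum and the maximum of $y_i\circ p$ over $\Omega_B$.*

*(III) On $\Omega_B$, we have $y_i\le L^{\gamma^k}e^{-\beta h_B(i)}$ for every $i$.*

**Lemma 3.** *Under the hypotheses of Lemma 2, for each $\varepsilon>0$ there are $T,c>0$ with the following property. For all large $N$ and all $X^N(0)\in U_B$, with probability at least $1-e^{-cN}$, the process stays within $\varepsilon$ of $U_B$ on $[0,e^{cN}]$ and within $\varepsilon$ of $\Omega_B$ on $[T,e^{cN}]$.*

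We say that a property holds *in the long run* if there are $T,c>0$ such that, for all large $N$, it holds throughout $[T,e^{cN}]$ with probability at least $1-e^{-cN}$. The constants $T$ and $c$ do not depend on $N$. They, and the required population size, may depend on $\eta$.

## 4 Single-Population Symmetric Setting

**Theorem 4 (Long-run play in generic games).** *Let the game be generic at $\delta$, and suppose $X^N(0)\to x^0\in\Delta$. Let $j^0$ maximize $W$ over the support of $x^0$, and let $C$ be the optimal cycle that the planner reaches from $j^0$. There is $K=K(k,\delta,M)$ such that, for every sufficiently small $\eta$, in the long run*
$$K^{-1}\ \le\ X_i^N(t)\,\exp\Big(\beta\big[H_C(i)-\min_lH_C(l)\big]\Big)\ \le\ K\qquad\text{for all }i\in S.$$

*Proof.* Let $B$ be the set of actions from which the planner reaches $C$. Both $B$ and $C$ are closed, and $h_B=h_C$. As $\eta\to0$ we have $y(x^0)\to e_{j^0}$. Hence $x^0\in U_B^\circ$ for small $\eta$, and then $X^N(0)\in U_B$ for large $N$.

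Lemma 2(III) bounds $y_i$ from above on $\Omega_B$. We prove a matching lower bound, first for $i\in C$. Since $C$ is closed, $h_C>0$ outside $C$. For small $\eta$, the upper bound therefore gives
$$\max_{j\in C}y_j\ge\tfrac1{2k}\quad\text{on }\Omega_B. \tag{5}$$
Differentiating along (3) yields $\dot y=\lambda\,(y(p(x))-y)$, where $\lambda=Z(p(x))/Z(x)$. For fixed $\eta$, the factor $\lambda$ lies between positive constants. We may thus change time so that
$$dy/ds=y(p(x))-y,\qquad s\in\mathbb R.$$
In particular, $y_j(s+u)\ge e^{-u}y_j(s)$ for $u\ge0$. If $j\to i$ is optimal, integrating the lower bound of Lemma 1 over one unit of time gives
$$y_i(s+1)\ge\psi(y_j(s)),\qquad\psi(z):=(1-e^{-1})D^{-1}(z/e)^\gamma.$$
The same inequality holds for $i=j$, because $\psi(z)\le z/e$ on $[0,1]$.

Fix $i\in C$ and apply (5) at time $s-k$. The action it provides leads to $i$ in exactly $k$ steps, each of which either follows $C$ or waits. Hence $y_i\ge c_0$ on $\Omega_B$, where $c_0$ is the $k$-th iterate of $\psi$ at $1/(2k)$.

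Now let $i$ be arbitrary, and write $\underline y_i:=\min_{\Omega_B}y_i$. By Lemmas 1 and 2(II),
$$\underline y_i\ge D^{-1}\big(e^{-\beta g_{ij}}\underline y_j\big)^\gamma\qquad\text{for all }i,j.$$
Iterate along a path that attains $h_C(i)$ in fewer than $k$ steps. This gives $\underline y_i\ge c_1e^{-\beta h_C(i)}$, with $c_1=c_1(k,\delta,M)>0$.

Since $x_i\propto y_ie^{-\beta W_i}$ and $H_C=W+h_C$, the asserted bounds hold for every $x\in\Omega_B$. Apply Lemma 3 with $\varepsilon$ equal to half the smallest coordinate on $\Omega_B$, and double $K$. ∎

Each optimal cycle thus carries an attractor, and the planner's policy determines which attractor is reached. All interior initial states lead to the same one. There, almost all agents play actions with the smallest reservation prize.

The theorem needs no pure symmetric equilibrium. In the Hawk–Dove game $\left(\begin{smallmatrix}0&4\\1&2\end{smallmatrix}\right)$, the planner alternates, so $H_C=W$ and the share of action 2 is of order $e^{-3\beta/(1+\delta)}$. The prevailing action may also lie off the cycle. In the Prisoner's Dilemma $\left(\begin{smallmatrix}3&0\\4&1\end{smallmatrix}\right)$ with $\delta>1/3$, the planner cooperates, but (2) gives cooperation a share of order $e^{-1/\eta}$.

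We next turn to the speed of efficient selection, where genericity is not needed.

**Theorem 5 (Bounded versus exponential selection time).** *Consider a common-interest game.*

*(I) Suppose the loop at $1$ is the only optimal cycle. For each $\varepsilon>0$ and every sufficiently small $\eta$, we have $X_1^N(t)\ge1-\varepsilon$ in the long run, uniformly over initial states.*

*(II) Suppose no sequence of optimal moves leads from some action $j\neq1$ to $1$. For every sufficiently small $\eta$ there is $c>0$ such that, for $X^N(0)=e_j$ and all large $N$,*
$$\mathbb P\big(X_1^N(t)\le\tfrac14\text{ for all }t\le e^{cN}\big)\ge1-e^{-cN}.$$

*For all but finitely many $\delta\in(0,1)$, one of these two cases applies.*

*Proof.* The largest value is $W_1=a_{11}/(1-\delta)$, and staying is the only optimal move at $1$.

For (I), take $B=S$, so that $U_B=\Delta$. Along a path from $1$ to $i\ne1$, all rewards are at most $a_{11}$ and the last is strictly smaller. By (2), $H_S(i)>W_1$, and hence $h_S(i)>0$. For small $\eta$, Lemma 2(III) gives $y_1\ge1/2$ on $\Omega_S$, and
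$$\frac{x_i}{x_1}=\frac{y_i}{y_1}e^{\beta(W_1-W_i)}\le2L^{\gamma^k}e^{-\beta(H_S(i)-W_1)}.$$
The right side tends to zero with $\eta$, so Lemma 3 proves (I).

For (II), let $B$ consist of $j$ and the actions reachable from it by optimal moves. Then $B$ is closed, $1\notin B$ and $e_j\in U_B$. Since $W_1$ is maximal, $x_1\le y_1\le1/(2L)\le1/8$ on $U_B$. Apply Lemma 3 with $\varepsilon=1/8$.

If neither case applies, there is an optimal cycle $\Gamma$ avoiding $1$ and a simple optimal path from a vertex of $\Gamma$ to $1$. Cycling forever then has the same value as following the path and staying at $1$. Multiplied by $1-\delta$, these values are rational functions of $\delta$. They are different functions, because their limits as $\delta\uparrow1$ are the mean reward on $\Gamma$ and $a_{11}$. Each of the finitely many pairs of a cycle and a path therefore excludes finitely many $\delta$. ∎

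**Theorem 6 (Critical values in coordination games).** *Consider a coordination game.*

*(I) Every optimal cycle is a loop. If $\{j\}$ is closed, then $j$ is the unique minimizer of $H_{\{j\}}$. Hence, in Theorem 4, the population coordinates on the action at which the planner stops.*

*(II) Each action $j$ has a critical value $\delta_j^*\in(0,1]$. Staying at $j$ is the only optimal move for $\delta<\delta_j^*$, and is not optimal for $\delta>\delta_j^*$.*

*(III) If $(1,1)$ is payoff-dominant, then*
$$\delta^*:=\max_{j\ne1}\delta_j^*\ \le\ \max_{j\ne1}\frac{a_{jj}-a_{1j}}{a_{11}-a_{1j}}\ <\ 1. \tag{6}$$
*Theorem 5(I) applies for $\delta>\delta^*$, and Theorem 5(II) applies for $\delta<\delta^*$.*

*Proof.* Write $w_j(\delta):=(1-\delta)W_j$. Then $w_j\ge a_{jj}$, with equality exactly when staying is optimal. If $j\to i$ is optimal and $i\ne j$, then $w_j=(1-\delta)a_{ij}+\delta w_i$ and $a_{ij}<w_j$. This forces $w_i>w_j$, so optimal cycles are loops.

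Along a path from $j$, let $H_t$ be the expression minimized in (2), truncated after $t$ steps. Regrets are nonnegative, so $(1-\delta)H_{t-1}\ge w_{j_{t-1}}\ge a_{j_{t-1}j_{t-1}}$. Therefore
$$H_t-H_{t-1}=\gamma\big((1-\delta)H_{t-1}-a_{j_tj_{t-1}}\big)\ge0,$$
with strict inequality when $j_t\ne j_{t-1}$. This proves (I).

For (II), let $\delta'>\delta$, and let $j\to i$ be optimal at $\delta$. Since $w_i(\delta)\ge a_{ij}$,
$$(1-\delta')a_{ij}+\delta'w_i(\delta)\ge w_j(\delta),$$
strictly if $i\ne j$. Iterate the monotone contraction $w\mapsto(\max_i\{(1-\delta')a_{ij}+\delta'w_i\})_j$ from $w(\delta)$. This shows that $w(\delta')\ge w(\delta)$, strictly in coordinate $j$ if leaving $j$ is optimal at $\delta$. Thus
$$\delta_j^*:=\inf\{\delta:w_j(\delta)>a_{jj}\},\qquad\inf\emptyset:=1,$$
has the stated properties. It is positive because $(j,j)$ is a strict equilibrium.

Finally, jumping to $1$ shows that $w_j\ge(1-\delta)a_{1j}+\delta a_{11}$, which gives (6). The rest of (III) follows from (I) and (II). ∎

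With two actions, the jump is the only way to leave, so $\delta^*=(a_{22}-a_{12})/(a_{11}-a_{12})$. This formula does not involve $a_{21}$. In particular, it is the same whichever equilibrium is risk-dominant.

### 4.1 Numerical Illustration

With more actions, the best route may be indirect. Consider the example from [7],
$$\begin{pmatrix}-10&-10&-10&0\\-10&10&-10&0\\4&4&7&0\\2&2&2&5\end{pmatrix}.$$
This is a common-interest game whose efficient action is 2. No optimal move enters action 1, because moving to 2 is always better.

Measure values in the units $(1-\delta)W$. At action 4, staying forever yields $5$ and moving to 2 yields $10\delta$. At action 3, staying forever yields $7$ and jumping to 2 yields $20\delta-10$. The route $3\to4\to2$ yields $2(1-\delta)+10\delta^2$, which always beats the jump. It beats staying exactly when
$$\delta>\delta^\dagger:=(1+\sqrt{51})/10\approx0.814.$$

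By Theorem 5, a population starting at $e_4$ is trapped when $\beta\eta<1/2$, and one starting at $e_3$ is trapped when $\beta\eta<\delta^\dagger$. When $\beta\eta\in(\delta^\dagger,1)$, the efficient equilibrium is reached in bounded time from every state. The escape from action 3 uses the maximin action 4 as a stepping stone.

## 5 Extension: Two-Population Asymmetric Setting

Consider two populations of $N$ agents each, with disjoint action sets $S^1$ and $S^2$. Each population responds to the action distribution of the other. For actions $i,j$ of different populations, $a_{ij}$ is the payoff to the player using $i$. Population $\nu$ has risk parameter $\delta^\nu/\eta$, with $\delta^\nu\in(0,1)$, and its choice rule satisfies Assumption 1. Write $\delta(i)=\delta^\nu$ for $i\in S^\nu$.

The planner now alternates between the populations and discounts each move by the mover's factor:
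$$V_j=\max_i\ \delta(i)(a_{ij}+V_i),\qquad g_{ij}:=V_j-\delta(i)(a_{ij}+V_i).$$
Here $i$ ranges over the population opposite to $j$. Optimal moves, cycles and closed sets are defined as before. The game has *common interest* if some profile $(o^1,o^2)$ gives each player strictly more than any other profile.

**Theorem 7 (Selection time with two populations).** *Consider a common-interest bimatrix game.*

*(I) Suppose $o^1\rightleftarrows o^2$ is the only optimal cycle. Then the conclusion of Theorem 5(I) holds for the shares of both $o^1$ and $o^2$.*

*(II) Suppose no sequence of optimal moves leads from some action $j$ to $\{o^1,o^2\}$. Then, from a suitable pure state, the conclusion of Theorem 5(II) holds for both shares.*

*One of these cases applies for almost every $(\delta^1,\delta^2)$.*

*Proof.* Subtracting a constant from one player's payoffs changes neither the dynamics nor the optimal moves. So assume both payoffs at $(o^1,o^2)$ are zero and all others are at most $-\alpha<0$. Then $V\le0$ and $V_{o^\nu}=0$.

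Let $y_j\propto x_je^{V_j/\eta}$, normalized within each population, and put $\gamma_i=1/\delta(i)$. Identity (4) becomes
$$y_i(\ell(x))\propto\Big(\sum_je^{-g_{ij}/\eta}y_j(x)\Big)^{\gamma_i}.$$
Take $k=|S^1|+|S^2|$, and let $L$ be the larger of the two populations' constants. The proofs in Appendix A apply on the product of the two simplices, with $g/\eta$ in place of $\beta g$ and $\gamma_i$ in place of $\gamma$.

In particular, Lemma 2(III) takes the following form. For each $i$, there is a path $j_0,\dots,j_n=i$ from an optimal cycle in $B$, with $n<k$, such that $y_i\le K'e^{-h_n/\eta}$ on $\Omega_B$. Here $K'$ does not depend on $\eta$, and
$$h_0=0,\qquad h_t=\gamma_{j_t}(h_{t-1}+g_{j_tj_{t-1}}).$$

For (I), take $B=S^1\cup S^2$. The numbers $H_t:=h_t+V_{j_t}$ satisfy $H_0=0$ and $H_t=\gamma_{j_t}H_{t-1}-a_{j_tj_{t-1}}$, so they are nonnegative. If $i\in S^\nu\setminus\{o^\nu\}$, then $h_n\ge H_n\ge\alpha$. For small $\eta$ it follows that $y_{o^\nu}\ge1/2$ and $x_i/x_{o^\nu}\le2K'e^{-\alpha/\eta}$ on $\Omega_B$. Apply Lemma 3.

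For (II), let $B$ be the smallest closed set containing $j$. Start one population at $j$ and the other at an optimal successor of $j$. This state lies in $U_B$, where $x_{o^\nu}\le y_{o^\nu}\le1/8$. Apply Lemma 3 again.

If neither case applies, an inefficient cycle has the same value as a simple path to the efficient cycle. As $(\delta^1,\delta^2)\to(1,1)$, the first value tends to $-\infty$ and the second stays bounded. These rational functions therefore agree only on a null set, and there are finitely many such pairs. ∎

## 6 Extension: Networks and $n$-Player Games

### 6.1 Model and Setup

Each agent $v$ in a finite set has a set $\mathcal N(v)$ of at least $d$ neighbors. The network may be directed, irregular or disconnected. When her clock rings, $v$ draws her action $s_v$ from $p^v(x^v)$, where $x^v$ is the action distribution on $\mathcal N(v)$. The rule $p^v$ satisfies Assumption 1 with a common $M$ and her own risk parameter $\beta_v$.

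Fix a coordination game with payoff-dominant equilibrium $(1,1)$, and fix $\theta\in(\delta^*,1)$. Let $R$ be the range of the payoffs, and define
$$\kappa:=\min_{j\ne1}\min\{w_j(\theta)-a_{jj},\ a_{11}-a_{j1}\},\qquad\varepsilon:=e^{-\kappa/(4\eta)},\qquad\mu:=e^{-R/\eta}.$$
By Theorem 6, $0<\kappa\le R$. We require
$$1/\varepsilon\ \ge\ \max\{8Mk(2k)^{1/\theta},\ 4R/\eta\}. \tag{7}$$
This holds for all sufficiently small $\eta$, and it implies $\varepsilon\le1/64$.

### 6.2 Analyses

**Theorem 8 (Fast selection on networks).** *Suppose that (7) holds, that $d\ge8R/\kappa+3$, and that $\beta_v\eta\ge\theta$ for every agent. Then, for every initial profile, every agent $v$ and every $t\ge0$,*
$$\mathbb P\big(s_v(t)\ne1\big)\le4\varepsilon+4\cdot2^{-t/\tau},\qquad\tau:=6+\frac{18}{\mu d}.$$

*Proof.* Normalize $a_{11}=0$, and let $W$ be the planner's value at discount factor $\theta$. Put $\zeta_j:=e^{\theta W_j/\eta}$, $Z(x):=\sum_jx_j\zeta_j$ and $r:=\lceil1/\varepsilon\rceil$. By Lemma 10 in Appendix B, $\zeta_1=1$, $\mu\le\zeta_j\le1/2$ for $j\ne1$, and
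$$1-Z(p^v(x))\le\max\{(1-4rZ(x))_+,\ \varepsilon/2\}.$$
Now $(1-4rZ)_+\le(1-2rZ)_+^2\le(1-\mu)(1-2rZ)_+$ and $\varepsilon/2\le(1-\mu)\varepsilon$. Hence
$$1-Z(p^v(x))\le(1-\mu)\big[\varepsilon+(1-\varepsilon)(1-2rZ(x))_+\big]. \tag{8}$$

*Step 1: eliminating the network.* For a set $E$ of agents, let
$$\xi_E:=\prod_{v\in E}(1-\zeta_{s_v}),\qquad u_E(t):=\mathbb E\,\xi_E(t).$$
Put $\bar b:=\lfloor d/2\rfloor$ and $b^+:=\min\{b-1+r,\bar b\}$.

Suppose $v\in E$ and $|E|=b\le\bar b$. The set $\mathcal N(v)\setminus E$ has at least $|\mathcal N(v)|/2\ge\bar b$ elements. Let $I$ be a uniformly random subset of it of size $b^+-b+1\le r$. Each neighbor of $v$ lies in $I$ with probability at most $2r/|\mathcal N(v)|$. Since $\xi_I\ge(1-\sum_{v'\in I}\zeta_{s_{v'}})_+$, averaging over $I$ gives
$$\mathbb E_I\,\xi_I\ge(1-2rZ(x^v))_+.$$
A revision by $v$ replaces $\xi_E$ by $\xi_{E\setminus v}(1-Z(p^v(x^v)))$ in expectation. By (8),
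$$\dot u_E\le\sum_{v\in E}\Big((1-\mu)\big[\varepsilon\,u_{E\setminus v}+(1-\varepsilon)\,\mathbb E_I\,u_{(E\setminus v)\cup I}\big]-u_E\Big). \tag{9}$$

Consider an auxiliary chain on $\{0,\dots,\bar b\}$ in which events occur at rate $b$ in state $b$. Each event kills the chain with probability $\mu$. Otherwise the chain steps *down* to $b-1$ with probability $\varepsilon$, and *up* to $b^+$ with probability $1-\varepsilon$. Let $f_b(t)$ be the probability that the chain started at $b$ has not been killed by time $t$.

By the backward equation, $E\mapsto f_{|E|}$ satisfies (9) with equality, and $f_b(0)=1$. The linear system (9) has nonnegative off-diagonal coefficients, so $u_E\le f_{|E|}$. Let $T_\dagger$ be the time at which the chain is killed or reaches $0$. Starting the chain at $1$, we obtain
$$\tfrac12\,\mathbb P(s_v(t)\ne1)\le f_1(t)\le\mathbb P(\text{the chain reaches }0)+\mathbb P(T_\dagger>t). \tag{10}$$

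*Step 2: reaching zero is unlikely.* To reach $0$, either the first step must be down, or some up step must be followed by $\min\{r,\bar b\}$ consecutive down steps. The degree condition gives $\bar b\ge1+4R/\kappa$. The same bound holds for $r$, because $r\ge4R/\eta$ and $\eta\le\kappa/16$. The expected number of events is at most $1/\mu$. Therefore
$$\mathbb P(\text{the chain reaches }0)\le\varepsilon+\varepsilon^{1+4R/\kappa}/\mu=2\varepsilon.$$

*Step 3: the chain stops quickly.* Let $\sigma_1,\sigma_2,\dots$ be independent, equal to $-1$ with probability $\varepsilon$ and to $r-1$ otherwise. For any $b_0\in\{1,\dots,\bar b\}$, define $b_l=\min\{b_{l-1}+\sigma_l,\bar b\}$. Then
$$\mathbb E\,T_\dagger\le\sum_{l\ge0}(1-\mu)^l\,\mathbb E\frac1{\max\{b_l,1\}},$$
and for $l\ge1$,
$$b_l=\min\Big\{b_0+\sum_{q=1}^l\sigma_q,\ \ \bar b+\min_{1\le s\le l}\sum_{q=s+1}^l\sigma_q\Big\}.$$

The probability that at least half of the first $l$ steps are down is at most $2^l\varepsilon^{l/2}\le4^{-l}$. Outside this event, the full sum is at least $rl/4$. Next, $\mathbb E\,4^{-\sigma_1}\le1$. Read the steps backward and apply the maximal inequality for nonnegative supermartingales. This shows that some suffix sum is at most $-\bar b/2$ with probability at most $2^{-\bar b}\le1/\bar b$. Hence
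$$\mathbb E\frac1{\max\{b_l,1\}}\le4^{-l}+\frac4{rl}+\frac3{\bar b}.$$
Summing over $l$, and using $r\ge4\log(1/\mu)$ and $\bar b\ge d/3$, we get
$$\mathbb E\,T_\dagger\le\frac43+\frac4r\log\frac1\mu+\frac3{\mu\bar b}\le\frac\tau2.$$
This bound is uniform in the starting state. Markov's inequality and the Markov property give $\mathbb P(T_\dagger>t)\le2\cdot2^{-t/\tau}$. Substituting into (10) completes the proof. ∎

The bound involves the network only through $d$, and the required degree does not grow as $\eta\to0$. Larger degrees improve it: once $d\ge e^{R/\eta}$, we have $\tau\le24$. The condition $\theta>\delta^*$ is sharp. If $\beta\eta$ is fixed in $(0,\delta^*)$ and $\eta$ is small, Theorem 6 gives an exponential waiting time on the complete network.

### 6.3 Games with $n$ Players

Suppose each agent meets $n-1$ opponents, drawn independently from the distribution she faces, and receives $a(i;j_1,\dots,j_{n-1})$. She makes a logit choice based on the entropic risk of this payoff. Put $a_{ij}:=a(i;j,\dots,j)$.

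**Proposition 9.** *Suppose that $a(i;j_1,\dots,j_{n-1})\le\frac1{n-1}\sum_qa_{ij_q}$ for all profiles. Then Theorems 4, 5, 6 and 8 hold for the matrix $(a_{ij})$, with $\beta\eta/(n-1)$ in place of $\beta\eta$.*

*Proof.* Let $\beta'=\beta/(n-1)$ and $G_i=\sum_jx_je^{\beta'a_{ij}}$. Then
$$k^{2-n}G_i^{n-1}\le\sum_jx_j^{n-1}e^{\beta a_{ij}}\le\mathbb E\,e^{\beta a(i;\,\cdot)}\le G_i^{n-1}.$$
The first inequality is the power-mean inequality. The second keeps only unanimous opponent profiles, and the third uses the hypothesis and independence. Thus the entropic value of $i$ lies between $F_{\beta',i}-(\log k)/\beta'$ and $F_{\beta',i}$. Assumption 1 therefore holds for $\beta'$, with $M=k^{1/\delta}$, or with $M=k^{1/\theta}$ in Theorem 8. ∎

The hypothesis holds in the minimum-effort game [22], where efforts are $z_1>\dots>z_k$. Each player receives the lowest effort in her group minus $\chi\in(0,1)$ times her own. Here $a_{ij}=\min\{z_i,z_j\}-\chi z_i$, and (6) gives $\delta^*\le\chi$.

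Conversely, for $\delta<\chi$ the vector $w_j=(1-\chi)z_j$ solves the normalized Bellman equation. Indeed, a move to a lower effort yields $w_i<w_j$, and a move to a higher effort yields $w_j+(\delta-\chi)(z_i-z_j)<w_j$. Hence $\delta^*=\chi$. For small noise, the highest effort spreads in bounded time when $\beta\eta>(n-1)\chi$, and every lower effort is a trap when $0<\beta\eta<(n-1)\chi$.

## 7 Concluding Remarks

We showed that risk-seeking logit learning is governed by a dynamic program with discount factor $\beta\eta$. The program determines long-run play in generic symmetric games, and it separates bounded from exponential selection times in common-interest games. For coordination games, it identifies the level of risk seeking above which efficient selection is fast on all networks with degrees above a constant.

Several questions remain open. Identity (4) has an analogue for $\beta<0$, but the exponent is then negative and our trapping argument fails, so the risk-averse case needs a different idea. We also did not treat the critical values themselves. Finally, in games with several optimal cycles, it would be interesting to know which attractor carries the stationary distribution beyond the exponential horizon studied here.

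## Appendix A Deferred Proofs

### A.1 Proof of Lemma 1

Let $q_i:=\sum_je^{-\beta g_{ij}}y_j(x)$. By (4), $y_i(\ell(x))=q_i^\gamma/\sum_lq_l^\gamma$. We have $m_i\le q_i\le km_i$ and $q_i\le1$. Every action has an optimal move, so $\max_iq_i\ge\max_jy_j\ge1/k$. The denominator therefore lies in $[k^{-\gamma},k]$, and
$$k^{-1}m_i^\gamma\le y_i(\ell(x))\le k^{2\gamma}m_i^\gamma.$$
By Assumption 1, $y_i(p(x))$ is within a factor $M^2$ of $y_i(\ell(x))$. ∎

### A.2 Proof of Lemma 2

(I) Let $x\in U_B$ and $i\notin B$. For $j\in B$ we have $g_{ij}>0$, and for $j\notin B$ we have $y_j\le1/(2L)$. Hence $m_i\le1/(2L)$, and Lemma 1 gives
$$Ly_i(p(x))\le(Lm_i)^\gamma\le2^{-\gamma}<\tfrac12.$$
Thus $p(U_B)\subseteq U_B^\circ$.

The set $U_B$ is cut out of $\Delta$ by linear inequalities, so it is compact and convex. Euler polygons of (3) with step at most one remain in $U_B$, and hence so do solutions. The formula
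$$x(t)=e^{-t}x(0)+\int_0^te^{-(t-s)}p(x(s))\,ds \tag{11}$$
then shows that $x(t)\in U_B^\circ$ for $t>0$.

The compact sets $\varphi_t(U_B)$ decrease with $t$. Their intersection $\Omega_B$ is therefore nonempty, attracts $U_B$ uniformly, and satisfies $\varphi_t(\Omega_B)=\Omega_B$. The last property gives each of its points a backward trajectory in $\Omega_B$.

(II) Apply (11) along a backward trajectory and let the initial time tend to $-\infty$. This gives $\Omega_B\subseteq\operatorname{conv}p(\Omega_B)$. Since $y_i$ is a ratio of linear functions with positive denominator, its value at a convex combination of points lies between its extreme values at those points.

(III) Put $u_i:=\log(L\max_{\Omega_B}y_i)$. By (II), $u_i$ is finite, and clearly $u_i\le\log L$. By (II) and Lemma 1, for each $i$ there is an action $\pi(i)$ such that
$$u_i\le\gamma\big(u_{\pi(i)}-\beta g_{i\pi(i)}\big). \tag{12}$$

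Let $\Gamma$ be a cycle of the map $\pi$. Going around it gives $u_i\le\gamma^{|\Gamma|}u_i$, so $u_i\ge0$ on $\Gamma$. Since $u_i\le-\log2$ outside $B$, we have $\Gamma\subseteq B$. If $g_{i\pi(i)}>0$ for some $i\in\Gamma$, then (12) would give $u_i\le-\gamma\log2$. Hence $\Gamma$, traversed backward, is an optimal cycle in $B$.

For any $i$, some iterate $\pi^n(i)$ with $n<k$ lies on such a cycle. Iterating (12) along the path $j_t=\pi^{n-t}(i)$ yields
$$u_i\le\gamma^n\log L-\beta\sum_{t=1}^n\gamma^{n-t+1}g_{j_tj_{t-1}}\le\gamma^k\log L-\beta h_B(i).\qquad∎$$

### A.3 Proof of Lemma 3

Choose $T\ge1$ such that $\varphi_t(U_B)$ lies within $\varepsilon/2$ of $\Omega_B$ for all $t\ge T$. Since $\varphi_T(U_B)$ is a compact subset of $U_B^\circ$, its $\varepsilon'$-neighborhood in $\Delta$ lies in $U_B$ for some $\varepsilon'\in(0,\varepsilon/2]$.

The process $X^N$ solves the integral form of (3) up to a martingale. Each coordinate has jumps of size $1/N$ at total rate at most $N$. By the exponential martingale inequality, for all $z,\lambda>0$, a given coordinate of the martingale exceeds $z$ in absolute value on $[0,2T]$ with probability at most
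$$2\exp\big(-N[\lambda z-2T(e^\lambda-1-\lambda)]\big).$$
The bracket is positive for small $\lambda$. Since $p$ is Lipschitz, Gronwall's inequality now provides $c>0$ such that, for every initial state,
$$\mathbb P\Big(\sup_{t\le2T}\big|X^N(t)-\varphi_t(X^N(0))\big|>\varepsilon'\Big)\le2k\,e^{-3cN}.$$

Apply this estimate at each of the times $0,T,2T,\dots$ up to $e^{cN}$. By the Markov property and a union bound, all these approximations hold with probability at least $1-e^{-cN}$ for large $N$. On that event, $X^N(nT)\in U_B$ at each of these times by induction, which gives the first claim. Every $t\ge T$ lies in some interval $[nT+T,nT+2T]$, which gives the second. ∎

## Appendix B Auxiliary Lemma

**Lemma 10.** *In the setting of Theorem 8, let $a_{11}=0$, and let $W$, $\zeta$ and $Z$ be as in its proof. Then $\zeta_1=1$, and $\mu\le\zeta_j\le\varepsilon^4$ for $j\ne1$. If $p$ satisfies Assumption 1 with $\beta\eta\ge\theta$, then*
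$$Z(p(x))\ge\min\{8Z(x)/\varepsilon,\ 1-\varepsilon/2\}\qquad\text{for all }x\in\Delta.$$

*Proof.* We have $W_1=0$ and $W\le0$. For $j\ne1$, equation (1) gives $-R\le a_{1j}\le W_j\le a_{jj}$. Also $(1-\theta)W_j\ge a_{jj}+\kappa\ge W_j+\kappa$, so $\theta W_j\le-\kappa$. This proves the bounds on $\zeta$.

Write $F_i=F_{\beta,i}(x)$ and $\gamma=1/(\beta\eta)\le1/\theta$, and set
$$Q:=\sum_{j\ne1}x_je^{\beta a_{jj}},\qquad P:=\sum_jx_je^{\beta W_j}.$$

Suppose first that $Q\le e^{-\beta\kappa/2}x_1$. For $i\ne1$, the coordination inequalities give
$$e^{\beta F_i}\le x_1e^{-\beta\kappa}+Q\le2e^{-\beta\kappa/2}x_1\le2e^{-\beta\kappa/2}e^{\beta F_1}.$$
Hence $\ell_i\le2^{1/\theta}\varepsilon^2$. By (7), $Z(p(x))\ge p_1\ge1-Mk2^{1/\theta}\varepsilon^2\ge1-\varepsilon/2$.

Now suppose that $x_1<e^{\beta\kappa/2}Q$. For every $i$, the definition of $\kappa$ and Jensen's inequality give
$$e^{\beta F_i}\le x_1+Q\le2e^{\beta\kappa/2}Q\le2e^{-\beta\kappa/2}\sum_jx_je^{\beta(1-\theta)W_j}\le2e^{-\beta\kappa/2}P^{1-\theta}.$$
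Thus $\sum_ie^{F_i/\eta}\le k2^\gamma\varepsilon^2P^{(1-\theta)\gamma}$. On the other hand, (1) gives
$$\sum_ie^{\beta(F_i+\theta W_i)}=\sum_jx_j\sum_ie^{\beta(a_{ij}+\theta W_i)}\ge P,$$
so $\sum_ie^{F_i/\eta}\zeta_i\ge(P/k)^\gamma$. Since $\theta\gamma\le1$, Jensen's inequality also gives $Z(x)\le P^{\theta\gamma}$. Combining these bounds with (7),
$$Z(p(x))\ge\frac{P^{\theta\gamma}}{Mk(2k)^\gamma\varepsilon^2}\ge\frac{8Z(x)}\varepsilon.\qquad∎$$

## References

[1] Kandori, M., Mailath, G.J., Rob, R.: Learning, mutation, and long run equilibria in games. *Econometrica* 61 (1993)

[2] Young, H.P.: The evolution of conventions. *Econometrica* 61 (1993)

[3] Blume, L.E.: The statistical mechanics of strategic interaction. *Games Econ. Behav.* 5 (1993)

[4] Sawa, R., Wu, J.: Reference-dependent preferences, super-dominance and stochastic stability. *J. Math. Econ.* 78 (2018)

[5] Nax, H.H., Newton, J.: Risk attitudes and risk dominance in the long run. *Games Econ. Behav.* 116 (2019)

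[6] Zhang, R., Li, N., Ozdaglar, A., Shamma, J., Zardini, G.: Optimism as risk-seeking in multi-agent reinforcement learning. arXiv:2509.24047 (2025)

[7] Mohammadi, S., Gao, X., Zhang, K.: Entropic risk-sensitive evolutionary learning and equilibrium selection in coordination games. arXiv:2609.08677 (2026)

[8] Mohammadi, S., Fong, Y., Zhang, K.: Heterogeneous risk-sensitive evolutionary learning in coordination games: polarization, welfare loss, and intervention for efficiency. arXiv:2611.31568 (2026)

[9] Ellison, G.: Learning, local interaction, and coordination. *Econometrica* 61 (1993)

[10] Montanari, A., Saberi, A.: The spread of innovations in social networks. *PNAS* 107 (2010)

[11] Oyama, D., Sandholm, W.H., Tercieux, O.: Sampling best response dynamics and deterministic equilibrium selection. *Theor. Econ.* 10 (2015)

[12] Ellison, G., Fudenberg, D., Imhof, L.A.: Fast convergence in evolutionary models: a Lyapunov approach. *J. Econ. Theory* 161 (2016)

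[13] Arieli, I., Young, H.P.: Stochastic learning dynamics and speed of convergence in population games. *Econometrica* 84 (2016)

[14] Kreindler, G.E., Young, H.P.: Fast convergence in evolutionary equilibrium selection. *Games Econ. Behav.* 80 (2013)

[15] Kreindler, G.E., Young, H.P.: Rapid innovation diffusion in social networks. *PNAS* 111 (2014)

[16] Arieli, I., Babichenko, Y., Peretz, R., Young, H.P.: The speed of innovation diffusion in social networks. *Econometrica* 88 (2020)

[17] Mazumdar, E., Panaganti, K., Shi, L.: Tractable equilibrium computation in Markov games through risk aversion. arXiv:2406.14156 (2024)

[18] Ng, A.Y., Harada, D., Russell, S.: Policy invariance under reward transformations: theory and application to reward shaping. *ICML* (1999)

[19] Liggett, T.M.: *Interacting Particle Systems*. Springer (1985)

[20] Benaïm, M., Weibull, J.W.: Deterministic approximation of stochastic evolution in games. *Econometrica* 71 (2003)

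[21] Lagunoff, R., Matsui, A.: Asynchronous choice in repeated coordination games. *Econometrica* 65 (1997)

[22] Van Huyck, J.B., Battalio, R.C., Beil, R.O.: Tacit coordination games, strategic uncertainty, and coordination failure. *Am. Econ. Rev.* 80 (1990)
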